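# PAC-Bayes Priors over Stable Algorithms Capture Uniform Convergence

Claude

*Autonomous unpublished manuscript*

## Abstract

A PAC-Bayes prior can be placed on the parameters of a model or on the random seed of a uniformly stable algorithm. The first choice is known to fail for thresholds. We determine how far the second reaches when algorithms may output mixtures of hypotheses. A class of bounded losses has distribution-free uniform convergence if and only if there are data-independent priors over stable algorithms under which every hypothesis is approximated by a posterior with a vanishing PAC-Bayes bound. For sample size $n$ and metric entropy $d$ at scale $1/n$, accuracy $\varepsilon\gtrsim d/n$ and KL divergence $K\gtrsim d$ can be achieved with stability
$$\beta\lesssim\sqrt{d/(\varepsilon nK)}+d/(\varepsilon n).$$
For real-valued classes this trade-off is optimal in the worst case, up to logarithmic factors. The lower bound uses a bounded-differences inequality for random flags of subspaces. It also gives a learnable problem on which no proper learner has a vanishing PAC-Bayes bound of McDiarmid type together with small excess risk, whereas the sharper bound of Zhou, Lei and Kabán (2023) certifies a consistent one.

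## 1 Introduction

Uniform convergence, algorithmic stability and PAC-Bayes analysis are three of the main ways to bound a generalization gap. Uniform convergence covers every hypothesis of a class, however it was selected. Stability covers the output of an algorithm that reacts little to the replacement of one example [4]. PAC-Bayes bounds cover every distribution close to a prior that was fixed in advance [22].

Neither of the last two methods contains the first. Empirical risk minimization over two hypotheses is already unstable. Livni and Moran [20] showed that no data-independent prior on hypotheses explains the learnability of thresholds on the line.

London [21] combined stability with PAC-Bayes by putting the prior on the seed, or hyperparameter, of a randomized algorithm. Zhou, Lei and Kabán [27] improved the stability term in this combination by a factor of about $\sqrt n$. They closed by asking how priors on seeds compare with priors on parameters. We study the strongest form of that question: *for which classes can one prior over stable algorithms account for the generalization of every hypothesis?*

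For bounded losses, with mixtures of hypotheses allowed as outputs, the answer is exactly the classes with uniform convergence (Corollary 3). On such a class, the output of any learning rule, stable or not, is close to the output of a uniformly stable algorithm whose seed has been mildly reweighted.

We also determine the quantitative cost. Suppose the class has metric entropy $d$ at scale $1/n$. For $K\gtrsim d$ and $\varepsilon\gtrsim d/n$, every hypothesis is reproduced to accuracy $\varepsilon$ with KL divergence $K$ and stability
$$\beta\lesssim\sqrt{\frac d{\varepsilon nK}}+\frac d{\varepsilon n}$$
(Theorem 1). For some real-valued classes, both terms and the condition on $K$ are necessary up to logarithms (Theorem 2). It follows that the bound of [27] covers a whole class at the worst-case rate $\widetilde\Theta((d^2/n)^{1/3})$ when $d^2\le n$. For binary classes of VC dimension $v$, about $v^2$ examples are sufficient and, in the worst case, necessary (Corollary 4).

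The first term of the trade-off gives a new meaning to the improvement in [27]. Bounds derived from McDiarmid's inequality contain the term $\beta\sqrt{n(K+1)}$. We exhibit a class with uniform convergence on which this term cannot tend to zero. The same obstruction appears for a proper learning problem in which only one good hypothesis is required (Theorem 5). So the factor $\sqrt n$ decides which problems the framework can handle at all.

Section 2 fixes notation, Section 3 states the main results, and Section 4 applies them. Section 5 discusses related work and Section 6 concludes. All proofs are in the appendix.

## 2 Preliminaries

Let $S=(z_1,\dots,z_n)$, $n\ge2$, be drawn i.i.d. from a distribution $\mathcal D$ on $\mathcal Z$. We identify a hypothesis with its loss, so a class is a nonempty set $\mathcal H\subseteq[0,1]^{\mathcal Z}$. The finite mixtures in $\operatorname{conv}(\mathcal H)$ are the losses of randomized predictors. For a function $f$ we write
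$$R(f)=\mathbb E_{z\sim\mathcal D}f(z),\qquad R_S(f)=\frac1n\sum_{i=1}^nf(z_i),\qquad\|f\|_{\mathcal D}=R(|f|),\qquad\|f\|_S=R_S(|f|).$$
The symbols $\lesssim$ and $\gtrsim$ hide universal constants, and a tilde hides logarithmic factors. We make the usual measurability assumptions.

A *$\gamma$-net* for a finite sequence of points is a subset of $\mathcal H$ that contains, for each $h\in\mathcal H$, a function within $\gamma$ of $h$ at all of those points. Let $\mathcal N(\mathcal H,\gamma,n)$ be the least number such that every sequence of $n$ points has a $\gamma$-net of at most that size. If $\mathcal H$ has VC dimension or pseudo-dimension $v\ge1$, then $\log\mathcal N(\mathcal H,1/n,2n)\lesssim v\log n$ [3].

The class has *uniform convergence* if $\sup_{h\in\mathcal H}|R(h)-R_S(h)|\to0$ in probability, uniformly over $\mathcal D$.

**Fact 1** ([1, 13]). *$\mathcal H$ has uniform convergence if and only if $\log\mathcal N(\mathcal H,\gamma,n)=o(n)$ for every $\gamma>0$. In that case $\log\mathcal N(\mathcal H,\gamma,n)=O(\log^2n)$ for every fixed $\gamma>0$.*

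### 2.1 PAC-Bayes basics

A randomized algorithm is a family of maps $S\mapsto A(S;\theta)\in[0,1]^{\mathcal Z}$ together with a prior $\mathbb P$ on the seed $\theta$. Both may depend on $n$, but not on $S$ or $\mathcal D$. A posterior $\mathbb Q$ is any distribution on seeds. We use the change-of-measure inequality
$$\mathbb E_{\mathbb Q}[\psi]\le D_{\rm KL}(\mathbb Q\|\mathbb P)+\log\mathbb E_{\mathbb P}[e^{\psi}]\tag{2.1}$$
and its standard consequence for an event $E$,
$$\mathbb P(E)\ge\exp\Big(-\frac{D_{\rm KL}(\mathbb Q\|\mathbb P)+\log2}{\mathbb Q(E)}\Big).\tag{2.2}$$

### 2.2 Algorithmic stability basics

**Definition 1** (Uniform stability). A map $F$ from samples to $[0,1]^{\mathcal Z}$ is *$\beta$-stable* if $\sup_z|F(S)(z)-F(S')(z)|\le\beta$ whenever $S$ and $S'$ differ in one example. A prior is $\beta$-stable if $A(\cdot\,;\theta)$ is $\beta$-stable for every seed $\theta$.

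A prior on parameters is the case $\beta=0$, in which $A(S;\theta)$ ignores $S$.

The next fact is Theorem 1 of [27] with $\beta_\theta\equiv\beta$, so that their sub-exponential assumption holds with $c=0$.

**Fact 2** ([27]). *For a $\beta$-stable prior and $\delta\le1/2$, with probability at least $1-\delta$, every posterior satisfies*
$$\mathbb E_{\theta\sim\mathbb Q}\big[R(A(S;\theta))-R_S(A(S;\theta))\big]\lesssim\Big(D_{\rm KL}(\mathbb Q\|\mathbb P)+\log\frac1\delta\Big)\Big(\beta\log^2n+\frac1{\sqrt n}\Big).\tag{2.3}$$

The older route through McDiarmid's inequality [4] gives instead the right-hand side
$$\sqrt{D_{\rm KL}(\mathbb Q\|\mathbb P)+\log\frac1\delta}\;\Big(\beta\sqrt n+\frac1{\sqrt n}\Big).\tag{2.4}$$
The data-stability term in [21] has this form.

## 3 Main Results

We first define what it means for one prior to account for a whole class.

**Definition 2** (Stable cover). A *$(\beta,K,\varepsilon,\delta)$-cover* of $\mathcal H$ at sample size $n$ is a $\beta$-stable prior with the following property. For every $\mathcal D$, with probability at least $1-\delta$ over $S$, every $h\in\mathcal H$ has a posterior $\mathbb Q$ with
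$$D_{\rm KL}(\mathbb Q\|\mathbb P)\le K,\qquad\mathbb E_{\theta\sim\mathbb Q}\big[\|A(S;\theta)-h\|_S+\|A(S;\theta)-h\|_{\mathcal D}\big]\le\varepsilon.$$

The guarantee is simultaneous over $h$, so it applies to the output of any learning rule. The generalization gaps of $h$ and of its posterior differ by at most $\varepsilon$, and (2.3) bounds the latter.

**Theorem 1** (Existence of stable covers). *Let $\mathcal H\subseteq[0,1]^{\mathcal Z}$, $d\ge1$ and $1024\,d/n\le\varepsilon\le1$.*

*(a) If $\log\mathcal N(\mathcal H,\varepsilon/64,2n)\le d$, then $\mathcal H$ has a $(\beta,K,\varepsilon,e^{-d})$-cover with $K=256\,d/\varepsilon$ and $\beta=24\sqrt{d/(\varepsilon n)}$.*

*(b) If $\log\mathcal N(\mathcal H,1/n,2n)\le d$, then for every $K\ge2d+6$ the class has a $(\beta,K,\varepsilon,e^{-d})$-cover with*
$$\beta\lesssim\sqrt{\frac d{\varepsilon nK}}+\frac d{\varepsilon n}.\tag{3.1}$$

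*In both cases the outputs lie in $\operatorname{conv}(\mathcal H)$ and the posterior depends only on $(S,h)$. The inequalities $D_{\rm KL}(\mathbb Q\|\mathbb P)\le K$ and $\mathbb E_{\mathbb Q}\|A(S;\theta)-h\|_S\le\varepsilon$ hold for every $S$.*

Part (a) needs control of the entropy only at the target accuracy. Part (b) needs it at a finer scale and gives the optimal trade-off. At $K=2d+6$, the first term of (3.1) is $O(1/\sqrt{\varepsilon n})$, whatever the size of the class.

### 3.1 Comparison

*Priors on parameters.* These fail for thresholds [20]. Theorem 1(b) covers every class of VC dimension $v$ with $K=O(v\log n)$ and a prior that is still fixed before the data are seen.

*Single stable learners.* Every learnable problem has a stable randomized learner [25], and Dagan and Feldman [9] obtained nearly optimal ones for VC classes. These results construct one good algorithm. They do not reproduce the hypothesis selected by another algorithm. Indeed, an average of several good hypotheses may be far from each of them.

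*Data-dependent priors.* Priors built from held-out data or from a supersample can handle VC classes [2, 6, 16], at better rates than ours. Such a prior may change abruptly when one example is replaced. Our question is whether a fixed prior suffices when all dependence of the algorithm on the data has to be stable.

### 3.2 Proof sketch and challenge in the analysis

A small net of $\mathcal H$ is easy to compute from the sample. The difficulty is to *name* its elements stably. The rule "return the $j$-th element of the net" is unstable, because replacing one example can reorder the net. A seed that lists all values of $h$ on the sample names $h$ robustly, but costs at least order $n$ nats.

For part (a), the seed contains one random sign per example. The posterior correlates these signs slightly, at level $\lambda$, with the values of $h$, as in randomized response [26]. This costs at most $n\lambda^2$ nats. A stable decoder, built on the subsampled nets and exponential weights of [9], recovers $h$ with stability of order $d/(\lambda\varepsilon n)$.

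Part (b) keeps a strong correlation without paying $n\lambda^2$ for it. The seed now contains exponentially many sign vectors, so some are strongly correlated with members of $\mathcal H$ by chance. The algorithm scores them by likelihood and fades in the leader according to the size of its lead. Conditioning on a lead of $\kappa$ for a vector that encodes $h$ costs only $d+\kappa+3$ nats, for any $\lambda$. One example moves each score by $O(\lambda)$, so the stability is of order
$$\frac\lambda\kappa+\frac d{\lambda\varepsilon n}.$$
Optimizing over $\lambda$ gives (3.1).

### 3.3 Lower bounds

The lower bounds allow arbitrary outputs in $[0,1]^{\mathcal Z}$, and posteriors that know $\mathcal D$.

**Theorem 2** (Optimality). *Let $n\ge2$ and $k\ge1$.*

*(a) There is a class $\mathcal H\subseteq[0,1]^{\mathcal Z}$ with $\log\mathcal N(\mathcal H,1/n,2n)\le2k\log(3n)$ such that every $(\beta,K,\varepsilon,1/2)$-cover with $0<\varepsilon\le1/16$ satisfies*
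$$K\ge\frac k8\qquad\text{and}\qquad\beta\gtrsim\sqrt{\frac k{\varepsilon nK}}+\frac k{\varepsilon n}.$$

*(b) There is a binary class of VC dimension $k$ such that every such cover satisfies $K\ge k/8$ and $\beta\gtrsim k/(\varepsilon n)$.*

The square-root term is the cost of breaking a symmetry. Suppose the data form two exchangeable clusters and $h$ is the indicator of one of them. To reproduce $h$, an algorithm must favor one cluster. In Euclidean space a fixed random projection does this with constant probability and does not look at the data.

We instead take each cluster to be a random flag $V_1\subseteq\dots\subseteq V_N$ of subspaces over a large finite field. The members of a flag are close in the subspace metric, so a simple class separates two flags. Yet stable functions of the members concentrate as if the members were independent (Lemma B.3). An algorithm that sees $r$ points therefore favors one cluster with probability only about $\exp(-c/(\beta^2r))$, and the posterior must pay for this event.

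## 4 Applications

### 4.1 Applications to uniform convergence

**Corollary 3** (Characterization). *For $\mathcal H\subseteq[0,1]^{\mathcal Z}$ the following are equivalent.*

1. *$\mathcal H$ has uniform convergence.*
2. *$\mathcal H$ has $(\beta_n,K_n,\varepsilon_n,\delta_n)$-covers, with outputs in $\operatorname{conv}(\mathcal H)$, such that $\varepsilon_n\to0$, $\delta_n\to0$ and*
$$(K_n+1)\big(\beta_n\log^2n+n^{-1/2}\big)\to0.\tag{4.1}$$

*The equivalence fails if (2.4) is used in place of (2.3): there is a class with uniform convergence for which, at every $n$, every $(\beta,K,1/16,1/2)$-cover has $\beta\sqrt{nK}\gtrsim1$.*

### 4.2 Applications to classes of finite dimension

**Corollary 4** (Best rate for a whole class). *If $\log\mathcal N(\mathcal H,1/n,2n)\le d$ and $1\le d^2\le n$, then $\mathcal H$ has a cover with $\delta=e^{-d}$ and*
$$\varepsilon+(K+1)\big(\beta+n^{-1/2}\big)\lesssim(d^2/n)^{1/3}.$$
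*Conversely, consider any cover with $\delta\le1/2$. Then $\varepsilon+\beta K\gtrsim\min\{1,(k^2/n)^{1/3}\}$ for the class of Theorem 2(a), and $\varepsilon+\beta K\gtrsim\min\{1,k/\sqrt n\}$ for the class of Theorem 2(b).*

**Remark 1.** For VC dimension $v$, the bound (2.3) thus becomes nontrivial for the whole class at $n=\widetilde O(v^2)$, and for some classes it cannot vanish unless $n/v^2\to\infty$. The converse uses only the term $\beta K$, so it is unaffected by removing logarithms or by replacing $K/\sqrt n$ with $\sqrt{K/n}$. That term comes from the term $\beta\log(1/\delta)$ in tail bounds for stable algorithms, which is unavoidable in general [10].

### 4.3 Applications to non-convex learning

Covering a class asks for more than learning it. The separation between (2.3) and (2.4) persists for proper learning with a non-convex loss.

Let $\mathcal W\subseteq[0,1]^{\mathcal X}$ be convex, let $\mathcal Z=\mathcal X^2$, and consider
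$$\ell(w,(x,x'))=1-|w(x)-w(x')|.$$
The task is to find a feature that varies as much as possible on the data. Algorithms must now output an element of $\mathcal W$, and both risk and stability refer to $\ell$.

**Theorem 5** (Separation for learning). *There are a countable set $\mathcal X$ and a convex set $\mathcal W$ with the following properties.*

*(a) There are $\beta_n$-stable priors and numbers $K_n$ satisfying (4.1) such that every sample has a posterior with divergence at most $K_n$ and excess empirical risk $o(1)$, uniformly over samples.*

*(b) Take any $n$ and any $\beta$-stable prior. Suppose that for every $\mathcal D$, with probability at least $1/2$, some posterior has divergence at most $K$ and excess population risk at most $1/8$. Then $\beta\sqrt{n(K+1)}\gtrsim1$.*

**Remark 2.** By (a), the bound (2.3) certifies a consistent learner. By (b), no choice of algorithm and prior lets (2.4) do so. The restriction to outputs in $\mathcal W$ matters here, since mixtures of losses would permit the subsampling learner of [25].

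## 5 Related Work

**Related work on stability.** The tail bounds of [4] were made nearly optimal in [14, 5]. Nguyen-Cung and Nguyen [23] removed the remaining logarithm, and Dewasurendra [10] proved a matching lower bound. The construction closest to ours is that of Dagan and Feldman [9], whose learner our decoder adapts. Foster et al. [15] study stable sets of hypotheses, which need not come with a stable enumeration. Antipodal symmetries give topological obstructions to replicability in [7, 8]. Our obstruction also uses a symmetry, but it must be quantitative, because a posterior can select rare seeds.

**Related work on PAC-Bayes bounds.** Priors on seeds are studied in [21, 27]. Rivasplata et al. [24] use stability differently, to control the divergence from a distribution-dependent prior. The impossibility theorem of [20] concerns $\beta=0$ and rules out even learning. Theorem 2(b) concerns covering and applies to positive $\beta$.

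**Sources of the tools.** Our selection step is a stabilized form of rejection sampling and of the Poisson functional representation [19]. A ramp applied to a unique extreme score also appears in the lower bound of [10]. The dyadic argument for thresholds is of the kind used in [12]. Fourier analysis of basis-invariant functions is a standard tool for Grassmann graphs [18]. Product-like behavior and concentration on high-dimensional expanders are developed in [17, 11]. We prove directly the inequality for flags that we need.

## 6 Conclusions

For bounded losses, priors over uniformly stable algorithms cover exactly the classes with uniform convergence. This is true of the bound (2.3), and false both for priors on parameters and for bounds of McDiarmid type. We also found the worst-case trade-off between stability, divergence and accuracy, up to logarithms.

**Limitations.** The results describe the reach of the framework and do not improve VC rates. The constructions are not computationally efficient. The lower bounds concern priors in which every seed is $\beta$-stable. The square-root term in (3.1) is shown to be necessary only for real-valued classes. For binary classes, the best rate in Corollary 4 lies between $v/\sqrt n$ and $\widetilde O((v^2/n)^{1/3})$, and we leave its value open.

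# Appendix

## A Proof of the Existence of Stable Covers

Put
$$\eta=\varepsilon/64,\qquad\tau=\frac d{\eta n}\le\frac1{16}.$$
Let $\gamma=\eta$ in part (a) of Theorem 1 and $\gamma=1/n$ in part (b). In both cases $\gamma\le\eta$. For each multiset of at most $2n$ points, fix a $\gamma$-net of size at most $e^d$.

### A.1 Lemmas

The first lemma is a standard relative deviation bound.

**Lemma A.1.** *With probability at least $1-e^{-d}$, all $g,h\in\mathcal H$ satisfy $\|g-h\|_{\mathcal D}\le3\|g-h\|_S+9\eta$.*

*Proof.* Let $Y=\sup_{g,h}(\|g-h\|_{\mathcal D}-3\|g-h\|_S)$, and let $S'$ be an independent copy of $S$. By Jensen's inequality,
$$\mathbb Ee^{nY/2}\le\mathbb E\exp\Big(\frac n2\sup_{g,h}\big(\|g-h\|_{S'}-3\|g-h\|_S\big)\Big).$$
Condition on the unordered pairs $\{z_i,z_i'\}$. Restricting $g,h$ to the net of these $2n$ points lowers the supremum by at most $8\gamma$.

Fix $g,h$ in the net, and let $a,b\in[0,1]$ be the values of $|g-h|$ on the $i$-th pair. Averaging over the order of that pair gives the factor
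$$\cosh(a-b)\,e^{-(a+b)/2}\le e^{(a-b)^2/2-(a+b)/2}\le1.$$
The orders are independent, so summing over $g,h$ yields $\mathbb Ee^{nY/2}\le e^{2d+4\gamma n}$. By Markov's inequality, with probability at least $1-e^{-d}$ we have $Y\le8\gamma+6d/n\le9\eta$. □

**The encoding.** Fix $\lambda\in[2\sqrt\tau,1/2]$. Let $\xi=(\sigma_i,u_i)_{i\le n}$. Under the reference law $P_0$, the $\sigma_i$ are uniform signs, the $u_i$ are uniform on $[0,1]$, and all are independent. Set $\chi_i(h)=1$ if $h(z_i)\ge u_i$, and $\chi_i(h)=-1$ otherwise. Let $P_{S,h}$ have density
$$L_h(\xi;S)=\prod_{i=1}^n\big(1+\lambda\sigma_i\chi_i(h)\big)$$
with respect to $P_0$. Under $P_{S,h}$ the $u_i$ remain independent and uniform. The products $\sigma_i\chi_i(h)$ are independent signs of mean $\lambda$, independent of $u$.

**The decoder.** Let $m=\lceil\tau n\rceil\le2\tau n$. Use a permutation $\pi$ of $[n]$ to form $J=\lfloor n/m\rfloor\ge1/(4\tau)$ disjoint blocks of $m$ indices. Let $C_j$ be the net of the examples in block $j$. Put
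$$\alpha=\tau/\lambda\le\lambda/4,\qquad T(g)=\sum_{i=1}^n\sigma_i\chi_i(g).$$
Let $w_j$ be the distribution on $C_j$ with weights proportional to $e^{\alpha T(g)}$. Define
$$w=\frac1J\sum_{j=1}^Jw_j,\qquad B(S;\pi,\xi)=\sum_gw(g)\,g\in\operatorname{conv}(\mathcal H).$$

**Lemma A.2.** *(i) For every $(\pi,\xi)$, the map $B(\cdot\,;\pi,\xi)$ is $(6\tau/\lambda)$-stable.*

*(ii) Fix any $S$ and $h\in\mathcal H$. If $\pi$ is uniform and $\xi\sim P_{S,h}$ is independent of it, then $\mathbb E\sum_gw(g)\|g-h\|_S\le9\eta$.*

*Proof.* (i) Replacing one example changes at most one net $C_j$, and changes every $T(g)$ by at most 2. In each of the other blocks, every weight is multiplied by at least $e^{-4\alpha}$, so $w_j$ moves by at most $4\alpha$ in total variation. The output therefore moves by at most $4\alpha+1/J\le4\tau/\lambda+4\tau\le6\tau/\lambda$.

(ii) It suffices to treat one block $I$, which is a uniform $m$-subset of $[n]$. Let $g_0\in C_j$ be within $\gamma$ of $h$ on this block.

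We first show that $g_0$ is close to $h$ on all of $S$. For $v$ in the net of $S$, let $p_v$ be the fraction of indices $i$ with $|v(z_i)-h(z_i)|>2\gamma$. Say that $v$ survives if $I$ contains none of these indices. This has probability at most $e^{-mp_v}$. If $p^*$ is the largest $p_v$ of a survivor, then $\mathbb Ee^{mp^*}\le e^d$, and hence $\mathbb Ep^*\le d/m\le\eta$. The net element within $\gamma$ of $g_0$ on $S$ survives. Thus $\|g_0-h\|_S\le3\gamma+p^*$, and
$$\mathbb E\|g_0-h\|_S\le4\eta.\tag{A.1}$$

Now fix $\pi$. For any $g$,
$$T(g)-T(h)=-2\sum_{i:\,\chi_i(g)\ne\chi_i(h)}\sigma_i\chi_i(h).$$
Index $i$ enters this sum with probability $|g(z_i)-h(z_i)|$. Consequently
$$\mathbb E\,\alpha\big(T(h)-T(g)\big)=2\tau n\|g-h\|_S.\tag{A.2}$$
Moreover, $\cosh2\alpha-\lambda\sinh2\alpha-1\le4\alpha^2-2\alpha\lambda\le-\tau$. Therefore
$$\mathbb Ee^{\alpha(T(g)-T(h))}\le\prod_{i=1}^n\big(1-\tau|g(z_i)-h(z_i)|\big)\le e^{-\tau n\|g-h\|_S}.\tag{A.3}$$

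Apply Jensen's inequality under $w_j$, and bound the normalizing constant of $w_j$ from below by its $g_0$ term:
$$\tau n\sum_gw_j(g)\|g-h\|_S\le\log\sum_{g\in C_j}e^{\alpha(T(g)-T(h))+\tau n\|g-h\|_S}+\alpha\big(T(h)-T(g_0)\big).$$
By (A.2), (A.3) and concavity of the logarithm, the right side has expectation at most $d+2\tau n\|g_0-h\|_S$. Divide by $\tau n=d/\eta$, average over $\pi$, and use (A.1). □

### A.2 Proof of Theorem 1

In both parts we construct a posterior under which the output has the law of $B(S;\pi,\xi)$, with $\pi$ uniform and $\xi\sim P_{S,h}$ independent. By Lemma A.2(ii) and convexity, $\mathbb E\|B-h\|_S\le9\eta$ for every $S$. On the event of Lemma A.1, simultaneously for all $h$,
$$\mathbb E\big[\|B-h\|_S+\|B-h\|_{\mathcal D}\big]\le9\eta+(27\eta+9\eta)\le\varepsilon.$$
It remains to bound the divergence and the stability.

**Part (a).** Take $\lambda=2\sqrt\tau$, the seed $(\pi,\xi)$ and $A=B$. Under the prior, $\pi$ is uniform and $\xi\sim P_0$. The posterior replaces $P_0$ by $P_{S,h}$. A sign of mean $\lambda$ has divergence at most $\lambda^2$ from a uniform sign, so the divergence is at most $n\lambda^2=256d/\varepsilon$. By Lemma A.2(i), the stability is at most $3\sqrt\tau=24\sqrt{d/(\varepsilon n)}$.

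**Part (b).** Put $\kappa=K-d-3\ge K/2\ge1$ and $\lambda=\min\{1/2,2\sqrt{\tau\kappa}\}$. Define
$$L^*(\xi;S)=\sup_{h\in\mathcal H}L_h(\xi;S).$$
Replacing one example changes $\log L^*$ by at most $\log\frac{1+\lambda}{1-\lambda}\le3\lambda$.

If $h$ is within $1/n$ of $v$ on $S$, then
$$L_h(\xi;S)\le\prod_{i=1}^n\Big(1+\lambda\sigma_i\chi_i(v)+2\lambda\,\mathbb I\big[|u_i-v(z_i)|\le1/n\big]\Big).$$
Under $P_0$, this product has mean at most $(1+2/n)^n\le e^2$. Summing over the net of $S$ gives
$$\mathbb E_{P_0}L^*(\xi;S)\le e^{d+2}.\tag{A.4}$$

*The algorithm.* Let $M=2^n$. The seed consists of a uniform $\pi$ and candidates $(\xi_a,t_a)_{a\le M}$, all independent, with $\xi_a\sim P_0$ and $t_a$ uniform on $(0,M]$. Write $[x]_0^1$ for $x$ clipped to $[0,1]$, and set
$$s_a=\log\frac{L^*(\xi_a;S)}{t_a}-(d+2),\qquad\omega_a=\left[\frac{s_a-\max\{0,\max_{a'\ne a}s_{a'}\}}\kappa\right]_0^1.$$
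At most one $\omega_a$ is positive. Fix $h_0\in\mathcal H$ and output
$$A(S;\theta)=h_0+\sum_{a=1}^M\omega_a\big(B(S;\pi,\xi_a)-h_0\big)\in\operatorname{conv}(\mathcal H).$$

*Stability.* Replacing one example moves each $s_a$ by at most $3\lambda$, and hence each $\omega_a$ by at most $6\lambda/\kappa$. At most two indices have positive weight on one of the two samples. With Lemma A.2(i), every seed therefore has stability at most
$$\frac{12\lambda}\kappa+\frac{6\tau}\lambda\le27\sqrt{\frac\tau\kappa}+12\tau.$$
Since $\tau=64d/(\varepsilon n)$ and $\kappa\ge K/2$, this is (3.1).

*The posterior.* Fix $S$ and $h$, and define
$$F_a=\big\{t_a\le e^{-(d+2+\kappa)}L_h(\xi_a;S)\big\},\qquad E_a=F_a\cap\{s_{a'}\le0\text{ for all }a'\ne a\}.$$
Because $L_h\le M$, we have $\mathbb P(F_a)=e^{-(d+2+\kappa)}/M$, and the law of $\xi_a$ given $F_a$ is $P_{S,h}$. On $F_a$ we have $s_a\ge\kappa$. So the events $E_a$ are disjoint, and $\omega_a=1$ on $E_a$.

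By (A.4), $\mathbb P(s_{a'}>0)\le1/M$. The union $E$ of the $E_a$ thus satisfies
$$\mathbb P(E)\ge e^{-(d+2+\kappa)}(1-1/M)^{M-1}\ge e^{-K}.$$
Let $\mathbb Q=\mathbb P(\cdot\mid E)$. Its divergence is $-\log\mathbb P(E)\le K$. Given $E_a$, the output is $B(S;\pi,\xi_a)$, where $\pi$ is uniform and $\xi_a\sim P_{S,h}$ is independent of it. This is the required law. □

## B Proof of the Lower Bounds

### B.1 Reduction to one pair of distributions

Let $\mathcal X$ be countable, and let $\mathcal G\subseteq[0,1]^{\mathcal X}$ contain the zero function. On $\mathcal Z=\{\bot\}\cup([k]\times\mathcal X)$, let $\mathcal G^{[k]}$ consist of the functions $h$ with $h(\bot)=0$ and $h(j,\cdot)\in\mathcal G$ for every $j$.

A pair $\mu=(\mu^+,\mu^-)$ of distributions on $\mathcal X$ is *separable* if some $g\in\mathcal G$ equals 1 on the support of $\mu^+$ and 0 on that of $\mu^-$. Write $\bar\mu=(\mu^++\mu^-)/2$, and define the *contrast*
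$$\Phi_\mu(f)=\mathbb E_{\mu^+}f-\mathbb E_{\mu^-}f.$$

**Lemma B.1.** *Suppose $\mathcal G^{[k]}$ has a $(\beta,K,\varepsilon,1/2)$-cover with $0<\varepsilon\le1/16$. Let $\mu$ be a random pair that is separable with probability at least $1-1/(2k)$, and put $\bar n=128\varepsilon n/k$. Then:*

*(i) $K\ge k/8$.*

*(ii) There are an integer $0\le r\le\bar n$ and a fixed $\beta$-stable map $F:\mathcal X^r\to[0,1]^{\mathcal X}$ such that, when $x\sim\bar\mu^r$ given $\mu$,*
$$\Pr\big[\Phi_\mu(F(x))>1/2\big]\ge e^{-4K}/128.$$

*(iii) If $\beta\bar n\le1/8$, then some fixed $f\in[0,1]^{\mathcal X}$ has $\Pr[\Phi_\mu(f)>1/4]\ge e^{-4K}/128$.*

*Proof.* Draw independent copies $\mu_1,\dots,\mu_k$ of $\mu$, and let $p=16\varepsilon$. Let $\mathcal D$ output $\bot$ with probability $1-p$. Otherwise it outputs $(j,x)$ with $j$ uniform and $x\sim\bar\mu_j$. Let $n_j$ be the number of examples of $S$ in component $j$.

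All the pairs are separable with probability at least $1/2$. Given the pairs, the event of Definition 2 has probability at least $1/2$, and $\sum_jn_j\le4pn$ with probability at least $3/4$. So the three events hold together with probability at least $1/8$. Fix such an outcome.

For $y\in\{0,1\}^k$, let $h_y$ use a separating function in component $j$ when $y_j=1$, and the zero function otherwise. Let $\mathbb Q_y$ be its posterior, and let $m_j^\pm(\theta)$ be the mean of $A(S;\theta)(j,\cdot)$ under $\mu_j^\pm$. Each $\mu_j^\pm$ has weight $p/(2k)$ in $\mathcal D$. The accuracy of the cover therefore gives
$$\mathbb E_{\mathbb Q_y}\sum_{j=1}^k\big(|m_j^+-y_j|+m_j^-\big)\le\frac k8.\tag{B.1}$$

(i) Let $H(y,\theta)$ count the $j$ with $\mathbb I[m_j^+\ge1/2]\ne y_j$. By (B.1), $\mathbb E_{\mathbb Q_y}H\le k/4$. Apply (2.1) to $k/2-H$, average over uniform $y$, and use Jensen's inequality:
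$$K\ge k/4-k\log\cosh(1/2)\ge k/8.$$

(ii) Take $y=(1,\dots,1)$ and let $j$ be uniform. By (B.1) and Markov's inequality, $m_j^+-m_j^->1/2$ with probability at least $3/4$ over $j$ and $\theta\sim\mathbb Q_y$. At least half of the indices have $n_j\le8pn/k=\bar n$. Hence the event
$$\{m_j^+-m_j^->1/2,\ n_j\le\bar n\}$$
has probability at least $1/4$. By (2.2), it has probability at least $e^{-4K}/16$ when $\theta\sim\mathbb P$. Averaged over the pairs and the sample, its probability is at least $e^{-4K}/128$.

Now condition on $j$, on $\theta$, on the positions of the examples in component $j$, and on all other examples. The pair $\mu_j$ keeps its law, and given $\mu_j$ the remaining examples are i.i.d. from $\bar\mu_j$. Some value of the conditioning with $r=n_j\le\bar n$ attains the same lower bound. Let $F$ map the remaining examples to $A(S;\theta)(j,\cdot)$.

(iii) Let $f=F(x^0)$ for any fixed $x^0\in\mathcal X^r$. Then $\|F(x)-f\|_\infty\le r\beta\le1/8$, so the two contrasts differ by at most $1/4$. □

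### B.2 Proof of Theorem 2(b)

Let $\mathcal X=\mathbb N$, and let $\mathcal G$ consist of zero and the thresholds $\mathbb I[x\ge t]$. Then $\mathcal G^{[k]}$ has VC dimension $k$.

Choose $l$ uniformly from $\{0,\dots,L-1\}$, and then a uniform dyadic subinterval of $[2^L]$ of length $2^{L-l}$. Let $\mu^-$ and $\mu^+$ be uniform on its left and right halves. This pair is always separable.

Fix $f\in[0,1]^{\mathcal X}$. Its averages over the nested dyadic intervals that contain a uniform point form a martingale. Each increment equals plus or minus half the contrast on the current interval. The expected squared increments sum to at most $1/4$. Hence $\mathbb E\,\Phi_\mu(f)^2\le1/L$, and $\Pr[\Phi_\mu(f)>1/4]\le16/L$.

For large $L$ this is less than $e^{-4K}/128$. By Lemma B.1(iii), $\beta>1/(8\bar n)=k/(1024\varepsilon n)$. Lemma B.1(i) gives the bound on $K$. □

### B.3 Concentration for random flags

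For $N\ge1$, put $D=N2^N$ and let $q$ be the least prime that is at least $N^3$. Let $\mathcal X_N$ be the set of subspaces of $\mathbb F_q^{2(D+N)+1}$. A *random flag* is the sequence
$$V_a=\operatorname{span}(v_1,\dots,v_{D+a}),\qquad a=1,\dots,N,$$
where $v_1,\dots,v_{D+N+1}$ are independent uniform vectors. The last vector is used only in the proof of Lemma B.3.

**Lemma B.2.** *Let $X$ be a uniform matrix over $\mathbb F_q$ with $b\ge2$ rows. Let $\Psi$ be a real function with $\Psi(GX)=\Psi(X)$ for all $G\in\mathrm{GL}_b(\mathbb F_q)$. Then*
$$\operatorname{Var}\big(\mathbb E[\Psi(X)\mid\text{the first }b-1\text{ rows}]\big)\le\operatorname{Var}(\Psi(X))/q.$$

*Proof.* Expand $\Psi$ in the characters $X\mapsto\exp(2\pi\mathrm i\operatorname{tr}(Y^\top X)/q)$. By invariance, $\widehat\Psi(GY)=\widehat\Psi(Y)$ for every invertible $G$. The conditional expectation keeps exactly the frequencies $Y$ whose last row is zero.

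For $Y\ne0$ and uniform $G$, the last row of $GY$ is $c^\top Y$ with $c$ uniform among nonzero vectors. It vanishes with probability at most $(q^{b-1}-1)/(q^b-1)\le1/q$. So at most a fraction $1/q$ of each nonzero orbit is kept, and Parseval's identity gives the claim. □

**Lemma B.3** (Bounded differences for flags). *Let $\psi\in[-1,1]$ be a function of $r$ signs and $2N$ subspaces that changes by at most $c_i$ when its $i$-th argument is replaced. Evaluate it at uniform signs and two random flags, all independent. Then*
$$\Pr\big[|\psi-\mathbb E\psi|>1/4\big]\le2\exp\Big(-\frac1{128\sum_ic_i^2}\Big)+\frac{256}N.$$

*Proof.* Form the Doob martingale that reveals the signs one at a time, then the first flag, then the second. Within a flag, step 1 reveals $v_1,\dots,v_{D+1}$, and step $a\ge2$ reveals $v_{D+a}$. The increment of each sign is bounded by its $c_i$.

Consider step $a$ of a flag. Let $\mathcal F^-$ and $\mathcal F$ be the $\sigma$-fields before and after the step, and let $c$ be the constant belonging to $V_a$. Let $X$ be the matrix whose rows are the vectors revealed in this step, followed by $v_{D+a+1}$.

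For invertible $G$, replacing $X$ by $GX$ preserves the conditional law of all variables given $\mathcal F^-$. It leaves the earlier vectors and the row span of $X$ unchanged. So among the arguments of $\psi$ it can change only $V_a$. Let $\bar\psi$ be the average of $\psi$ over these replacements. Then
$$|\psi-\bar\psi|\le c,\qquad\mathbb E[\psi-\bar\psi\mid\mathcal F^-]=0.$$
The increment of this step splits as
$$\mathbb E[\psi\mid\mathcal F]-\mathbb E[\psi\mid\mathcal F^-]=\underbrace{\mathbb E[\psi-\bar\psi\mid\mathcal F]}_{\Delta}+\underbrace{\mathbb E[\bar\psi\mid\mathcal F]-\mathbb E[\bar\psi\mid\mathcal F^-]}_{\rho}.$$
The term $\Delta$ is a martingale difference bounded by $c$. Given $\mathcal F^-$, the function $\Psi(X)=\mathbb E[\bar\psi\mid\mathcal F^-,X]$ is invariant and bounded by 1, and $\mathcal F$ reveals all rows of $X$ but the last. Lemma B.2 gives $\mathbb E\rho^2\le1/q$.

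By Azuma's inequality, the sum of the sign increments and the terms $\Delta$ exceeds $1/8$ in absolute value with probability at most $2\exp(-1/(128\sum_ic_i^2))$. The sum of the $2N$ terms $\rho$ has second moment at most $4N^2/q\le4/N$. It exceeds $1/8$ in absolute value with probability at most $256/N$. □

Given two independent random flags $V^+$ and $V^-$, define the *flag pair* of order $N$ by $\mu^\pm=\frac1N\sum_{a=1}^N\delta_{V_a^\pm}$.

**Lemma B.4** (Cost of breaking symmetry). *Let $\mathcal X\supseteq\mathcal X_N$, and let $F:\mathcal X^r\to[0,1]^{\mathcal X}$ be $\beta$-stable, with $r\ge0$. For the flag pair $\mu$ of order $N$ and $x\sim\bar\mu^r$,*
$$\Pr\big[|\Phi_\mu(F(x))|>1/4\big]\le2\exp\Big(-\frac1{128\,(20\beta^2r+4/N)}\Big)+\frac{256+r^2}N.$$

*Proof.* Write $x_i=V^{s_i}_{a_i}$, with independent uniform signs $s_i$ and levels $a_i\in[N]$. The levels are distinct except with probability at most $r^2/N$. Condition on distinct levels, and consider
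$$\psi(s,V^+,V^-)=\frac1N\sum_{a=1}^N\big(F(x)(V_a^+)-F(x)(V_a^-)\big).$$
The map $(s,V^+,V^-)\mapsto(-s,V^-,V^+)$ preserves the law and the sample $x$, and negates $\psi$. Hence $\mathbb E\psi=0$.

Changing a sign changes one example, so it moves $\psi$ by at most $2\beta$. Changing a subspace at a sampled level changes at most one example and one evaluation point, so it moves $\psi$ by at most $2\beta+1/N$. Any other subspace moves $\psi$ by at most $1/N$. Thus
$$\sum_ic_i^2\le4\beta^2r+2r(2\beta+1/N)^2+2(N-r)/N^2\le20\beta^2r+4/N,$$
and Lemma B.3 applies. □

### B.4 A small class that separates flags

Equip $\mathcal X_N$ with the subspace metric $\operatorname{dist}(U,V)=\dim(U+V)-\dim(U\cap V)$. Define
$$\varphi_N(t)=\Big[\frac1N\log_2\frac Dt\Big]_0^1,\qquad\varphi_N(0)=1.$$
This function is nonincreasing. It equals 1 for $t\le N$ and 0 for $t\ge D$, and it changes by at most $1/N$ when $t$ changes by a factor of 2.

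Let $\mathcal X_{\ge N_0}$ be the disjoint union of the sets $\mathcal X_N$ with $N\ge N_0$. For $U\in\mathcal X_N$, let $g_U=\varphi_N(\operatorname{dist}(U,\cdot))$ on $\mathcal X_N$ and $g_U=0$ elsewhere. Let $\mathcal G_{N_0}$ consist of zero and all $g_U$ with $U\in\mathcal X_{\ge N_0}$.

**Lemma B.5.** *(i) If $0<\gamma\le1$ and $N_0\ge4/\gamma$, then $\mathcal N(\mathcal G_{N_0},\gamma,2n)\le9n/\gamma$.*

*(ii) The class $\mathcal G_1$ has uniform convergence.*

*(iii) A flag pair of order $N\ge N_0$ is separable by $\mathcal G_{N_0}$ with probability at least $1-N^{-3}$.*

*(iv) Every function in $\operatorname{conv}(\mathcal G_1)$ varies by at most $1/N$ along a flag of order $N$.*

*Proof.* (i) Fix $2n$ points and $U\in\mathcal X_N$. If none of the points lies in $\mathcal X_N$, then $g_U$ vanishes on them. Otherwise let $V^*$ be the one nearest to $U$, at distance $t$. For each of the points $V$ in $\mathcal X_N$, the triangle inequality and the choice of $V^*$ give
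$$\tfrac12\max\{t,\operatorname{dist}(V^*,V)\}\le\operatorname{dist}(U,V)\le2\max\{t,\operatorname{dist}(V^*,V)\}.$$
So $g_U$ is within $1/N\le\gamma/4$ of $\min\{\varphi_N(t),g_{V^*}\}$ at all $2n$ points.

Round $\varphi_N(t)$ to a grid of spacing $\gamma/2$. This gives at most $1+2n(2/\gamma+2)\le9n/\gamma$ functions that approximate the class within $\gamma/2$. For each function that is used, choose one member of the class that it approximates. These members form a $\gamma$-net.

(ii) For fixed $\gamma$, only finitely many functions come from orders $N<4/\gamma$. By (i), $\mathcal N(\mathcal G_1,\gamma,2n)=O(n)$, and Fact 1 applies.

(iii) The $2(D+N)$ vectors that span the two flags are linearly independent except with probability at most $2/q^2\le N^{-3}$. In that case $V_1^+$ is within distance $N$ of every $V_a^+$ and at distance at least $2D$ from every $V_a^-$. So $g_{V_1^+}$ separates the pair.

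(iv) Two members $V,V'$ of a flag are within distance $N$. For $U\in\mathcal X_N$, the numbers $\max\{N,\operatorname{dist}(U,V)\}$ and $\max\{N,\operatorname{dist}(U,V')\}$ are therefore within a factor of 2. Since $\varphi_N(\max\{N,t\})=\varphi_N(t)$, we get $|g_U(V)-g_U(V')|\le1/N$. All other members of $\mathcal G_1$ vanish on the flag, and the bound passes to mixtures. □

### B.5 Proof of Theorem 2(a)

Take $\mathcal H=\mathcal G_{4n}^{[k]}$. Lemma B.5(i), applied in each component, gives $\mathcal N(\mathcal H,1/n,2n)\le(9n^2)^k$, as required.

By Lemma B.5(iii), Lemma B.1 applies to flag pairs of every sufficiently large order $N$. It gives $K\ge k/8$. Combining Lemma B.1(ii) with Lemma B.4,
$$\frac{e^{-4K}}{128}\le2\exp\Big(-\frac1{128\,(20\beta^2\bar n+4/N)}\Big)+\frac{256+\bar n^2}N.$$
Let $N\to\infty$. We obtain $\beta>0$ and
$$\frac1{2560\,\beta^2\bar n}\le4K+\log256\le52K,$$
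where the last step uses $K\ge1/8$. Since $\bar n=128\varepsilon n/k$, this gives $\beta\gtrsim\sqrt{k/(\varepsilon nK)}$.

Lemma B.4 with $r=0$ shows that $\Pr[\Phi_\mu(f)>1/4]\to0$ as $N\to\infty$, uniformly over fixed $f$. By Lemma B.1(iii), $\beta>1/(8\bar n)\gtrsim k/(\varepsilon n)$. □

## C Proofs on Applications

*Proof of Corollary 3.* Assume statement 1 and fix $\varepsilon\in(0,1]$. By Fact 1, Theorem 1(a) applies for large $n$ with $d=C\log^2n$, where $C$ depends on $\varepsilon$ and $\mathcal H$. The expression in (4.1) is then $O(\log^5n/\sqrt n)$, and $e^{-d}\to0$. Letting $\varepsilon$ decrease to zero slowly enough gives statement 2.

Assume statement 2 and fix $\delta\le1/2$. Apply Fact 2 to $A$ and to $1-A$. With probability at least $1-\delta_n-2\delta$,
$$\sup_{h\in\mathcal H}|R(h)-R_S(h)|\lesssim\varepsilon_n+\Big(K_n+\log\frac1\delta\Big)\big(\beta_n\log^2n+n^{-1/2}\big).$$
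The right side tends to zero and does not depend on $\mathcal D$. Since $\delta$ is arbitrary, statement 1 follows.

For the last claim take $\mathcal G_1^{[1]}$, which has uniform convergence by Lemma B.5(ii). It contains the functions of all orders, so the lower bound of Section B.5 applies with $k=1$ at every $n$. □

*Proof of Corollary 4.* Put $\varepsilon=1024(d^2/n)^{1/3}\ge1024d/n$. If $\varepsilon>1$, a constant algorithm is a $(0,0,2,0)$-cover and satisfies the claim. Otherwise, Theorem 1(b) with $K=2d+6$ gives
$$\varepsilon+(K+1)\big(\beta+n^{-1/2}\big)\lesssim\varepsilon+\frac d{\sqrt{\varepsilon n}}+\frac{d^2}{\varepsilon n}+\frac d{\sqrt n}\lesssim\Big(\frac{d^2}n\Big)^{1/3}.$$

For the converse we may assume $0<\varepsilon\le1/16$. Theorem 2(a) gives
$$\varepsilon+\beta K\gtrsim\varepsilon+k/\sqrt{\varepsilon n}\gtrsim(k^2/n)^{1/3},$$
and Theorem 2(b) gives
$$\varepsilon+\beta K\gtrsim\varepsilon+k^2/(\varepsilon n)\gtrsim k/\sqrt n.\qquad\square$$

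*Proof of Theorem 5.* Take $\mathcal X=\mathcal X_{\ge1}$ and $\mathcal W=\operatorname{conv}(\mathcal G_1)$.

(a) Taking mixtures does not increase uniform deviations, so $\mathcal W$ has uniform convergence on $\mathcal X$. Apply Theorem 1(a) to $\mathcal W$ at sample size $2n$, with the parameters from the proof of Corollary 3. Run the resulting algorithm on the $2n$ points that make up the $n$ examples.

Its outputs lie in $\mathcal W$. One example consists of two points and the loss evaluates $w$ twice, so the stability with respect to $\ell$ is at most four times that of the cover. Hence (4.1) holds. The on-sample guarantee of Theorem 1 holds for every sequence of points. So for each $w\in\mathcal W$, the corresponding posterior has empirical risk at most that of $w$ plus $2\varepsilon_{2n}$. Choose $w$ with excess empirical risk at most $1/n$.

(b) Any $w,w'\in\mathcal W$ are finite mixtures, so both vanish at some point $x'$. For every $x$,
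$$|w(x)-w'(x)|=\big|\ell(w,(x,x'))-\ell(w',(x,x'))\big|.$$
Each seed therefore defines a $\beta$-stable map $\mathcal X^{2n}\to[0,1]^{\mathcal X}$.

Let $\mu$ be a flag pair of order $N\ge32$, and let $\mathcal D=\bar\mu\otimes\bar\mu$. If $\mu$ is separable, the optimal risk is at most $1/2$. By Lemma B.5(iv), every $w\in\mathcal W$ has risk at least $1-|\Phi_\mu(w)|/2-2/N$. A posterior with excess risk at most $1/8$ thus satisfies
$$\mathbb E_{\mathbb Q}|\Phi_\mu|\ge3/4-4/N\ge5/8,$$
and hence $\mathbb Q(|\Phi_\mu|>1/4)\ge1/2$. If its divergence is at most $K$, then (2.2) gives $\mathbb P(|\Phi_\mu|>1/4)\ge e^{-2K}/4$.

With probability at least $1/4$ over $\mu$ and $S$, the pair is separable and such a posterior exists. The event $|\Phi_\mu|>1/4$ therefore has total probability at least $e^{-2K}/16$. Apply Lemma B.4 to each seed with $r=2n$, and let $N\to\infty$. This gives $\beta>0$ and
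$$\frac1{5120\,\beta^2n}\le2K+\log32,$$
that is, $\beta\sqrt{n(K+1)}\gtrsim1$. □
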